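\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\title{Short proofs of 1-norm minimality for symmetric and ah-symmetric
block generalized inverses: rank one and two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{generalized inverse} of a real matrix $A$ is a solution $H$ of $AHA=A$.
Sparse generalized inverses of minimum rank can be obtained by inverting a block
of $A$. For $A$ of rank one or two, Xu, Fampa and Lee gave conditions under which
the best block also minimizes the (vector) 1-norm. We give short, self-contained
proofs.

For symmetric nonnegative $A$ of rank two, we compare no blocks with one another.
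The intermediate value theorem supplies one vector that both selects a principal
block and certifies its optimality.

For \emph{ah-symmetric} generalized inverses (those with $AH$ symmetric), we
derive the sufficiency and the necessity of the rank-two condition from one
linear equation and the triangle inequality. The sufficiency statement, as
originally printed, can fail in one degenerate configuration. We give a
$2\times4$ counterexample, prove the statement outside that configuration, and
determine exactly when it holds inside it.
\end{abstract}

\section{Introduction}

A generalized inverse of a matrix $A$ turns the solution of a linear system into
a matrix-vector product. When it is to be applied many times, one wants it to
have few nonzeros, low rank and small entries. Block constructions deliver the
first two properties. This note concerns cases in which they also deliver the
third as well as possible, as measured by the 1-norm.

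All norms are entrywise: $\|H\|_1:=\sum_{ij}|H_{ij}|$ and
$\|H\|_{\max}:=\max_{ij}|H_{ij}|$. The submatrix of $A$ in rows $S$ and columns
$T$ is $A[S,T]$, a colon stands for all indices, and $A[S]:=A[S,S]$. Column $k$
of $A$ is $a_k$, and $e_i$ is a standard unit vector. The terminology comes from
Penrose's characterization of the Moore-Penrose pseudoinverse $A^+$.

\begin{theorem}[\cite{Penrose}]
For each $A\in\R^{m\times n}$, exactly one $H\in\R^{n\times m}$, namely $A^+$,
solves the four equations
\begin{align}
& AHA=A, \tag{P1}\label{P1}\\
& HAH=H, \tag{P2}\label{P2}\\
& (AH)^\top=AH, \tag{P3}\label{P3}\\
& (HA)^\top=HA. \tag{P4}
\end{align}
\end{theorem}

A solution of \ref{P1} is a \emph{generalized inverse}. It is \emph{reflexive}
if \ref{P2} holds, which amounts to having the least possible rank. It is
\emph{ah-symmetric} if \ref{P3} holds, and then $x:=Hb$ minimizes $\|Ax-b\|_2$
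for every $b$ (see \cite{RaoMitra}).

\medskip
\noindent{\bf Previous work:}
Minimizing the 1-norm to obtain sparse pseudoinverses is studied in
\cite{DG,FFL}; see \cite{PFLX,MFL,FL26} for recent formulations and algorithms.
Fampa and Lee \cite{FL18} introduced block solutions, and proved that the best
one is a 1-norm minimizing generalized inverse when $A$ has rank one, or has
rank two and is nonnegative. Symmetric block solutions and column block
solutions are due to Xu, Fampa, Lee and Ponte \cite{XFLP}.

The optimality theorems that we reprove are those of Xu, Fampa and Lee
\cite{XFL}, whose proofs are the only ones known to us. Following \cite{FL18},
they start from a best block, build a solution of a dual linear-optimization
problem, and check its feasibility by comparing the block with its neighbors.
For symmetric rank-two matrices, this leads to quadratic inequalities treated in
four cases. In the ah-symmetric setting, it uses an existence theorem from
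\cite{XFLP} for a skew-symmetric multiplier, and expansions of the neighboring
pseudoinverses in terms of Gram matrices. Necessity is obtained from strong
duality and complementary slackness.

\medskip
\noindent{\bf Our main contributions:}
In \S\ref{sec:sym}, we prove the symmetric rank-two theorem
\cite[Theorem~4]{XFL} with no exchange argument and no case distinction. The new
idea is to find the certificate first and to read the block off from it. In
\S\ref{sec:ah}, we treat the ah-symmetric rank-two theorems
\cite[Theorems~8 and~9]{XFL} with no dual problem, no multipliers and no
Gram-matrix expansions. From \cite{XFL} we keep the idea of one column exchange,
whose analysis becomes a single display. We also show that
\cite[Theorem~8]{XFL} needs a proviso when the two chosen columns have disjoint
supports, and we solve that case completely. The rank-one theorems
\cite[Theorems~3 and~6]{XFL} come along the way. No proof of these theorems
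relies on a result of the papers above.

\medskip
All of our lower bounds come from the triangle inequality, in two forms:
\begin{align}
\|XH\|_1&\le\|H\|_1
&&\text{if each column of $X$ has 1-norm at most $1$;}\label{eq:tri1}\\
|z^\top Hw|&\le\|H\|_1
&&\text{if $\|z\|_{\max}\le1$ and $\|w\|_{\max}\le1$.}\label{eq:tri2}
\end{align}

\section{Symmetric}\label{sec:sym}

We first recall \emph{symmetric block solutions}, with a proof for completeness.

\begin{theorem}[\cite{FL18,XFLP}]\label{thm:symblock}
Let $A\in\R^{n\times n}$ be symmetric of rank $r$, and let $S$ index $r$
linearly independent columns. Then $A[S]$ is nonsingular, and the matrix $H_S$
having $A[S]^{-1}$ in rows and columns $S$, and zeros elsewhere, is a symmetric
reflexive generalized inverse of $A$.
\end{theorem}

\begin{proof}
Write $A=A[:,S]X$, so that $A[S,:]=A[S]X$. As $A[S,:]=A[:,S]^\top$ has rank $r$,
the matrix $A[S]$ is nonsingular, and
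$AH_SA=A[:,S]A[S]^{-1}A[S,:]=A[:,S]X=A$. Symmetry and \ref{P2} are immediate.
\end{proof}

Every nonsingular $r\times r$ principal submatrix arises from such an $S$. We
will use a classical observation (see \cite{RaoMitra}): if $z=Ay$, then
$z^\top Hz=y^\top AHAy=y^\top Ay$ is the same for all generalized inverses $H$.
So, by \eqref{eq:tri2}, if $z$ is in the range of $A$ and $\|z\|_{\max}\le1$,
then
\begin{equation}\label{eq:symbound}
|z^\top H_Sz|=|z^\top Hz|\le\|H\|_1
\qquad\text{for every generalized inverse $H$.}
\end{equation}

\subsection{Rank 1}

The argument here is essentially the one noted after Theorem~3 of \cite{XFL}.

\begin{theorem}
Let $A=\pm uu^\top$ with $u\ne0$, and let $i$ maximize $|u_i|$. Then
$H_{\{i\}}=e_ie_i^\top/A_{ii}$ has minimum 1-norm among all generalized inverses
of $A$, hence among the symmetric reflexive ones.
\end{theorem}

\begin{proof}
Take $z:=u/u_i$ and $S:=\{i\}$ in \eqref{eq:symbound}. The left-hand side is
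$1/|A_{ii}|=\|H_{\{i\}}\|_1$.
\end{proof}

\subsection{Rank 2}

In rank two some hypothesis is needed; see the example in \cite[\S2.2]{XFL}. For
nonnegative $A$, all that we need is a vector in the range of $A$ whose largest
entry is $1$ and whose smallest entry is $-1$.

\begin{theorem}\label{thm:sym2}
Let $A$ be symmetric and nonnegative, of rank two. Let $S^*$ minimize
$\|A[S]^{-1}\|_1$ over the nonsingular $2\times2$ principal submatrices $A[S]$.
Then $H_{S^*}$ has minimum 1-norm among all generalized inverses of $A$, hence
among the symmetric reflexive ones.
\end{theorem}

\begin{proof}
The range of $A$ is a plane. On its unit circle, the continuous function
$z\mapsto\max_kz_k+\min_kz_k$ takes opposite values at $z$ and $-z$, so it has a
zero. After scaling, we have a vector $z=Ay$ and indices $i,j$ with
\[
\|z\|_{\max}=1,\qquad z_i=1,\qquad z_j=-1 .
\]
Because $y^\top a_i=1$ and $y^\top a_j=-1$, the columns $a_i,a_j$ are nonzero,
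and they could be dependent only if $a_j=-a_i$. Nonnegativity excludes this. So
Theorem~\ref{thm:symblock} applies to $S:=\{i,j\}$, and
\[
A[S]^{-1}=\frac1{\det A[S]}
\begin{bmatrix}A_{jj}&-A_{ij}\\-A_{ij}&A_{ii}\end{bmatrix}.
\]
For every generalized inverse $H$, nonnegativity and \eqref{eq:symbound} now give
\[
\|H_{S^*}\|_1\le\|H_S\|_1=\frac{A_{ii}+2A_{ij}+A_{jj}}{|\det A[S]|}
=|z^\top H_Sz|\le\|H\|_1 .\qedhere
\]
\end{proof}

\begin{remark}
The first step is the one-dimensional Borsuk-Ulam argument. It finds a
supporting line of the polygon $\operatorname{conv}\{\pm a_1,\dots,\pm a_n\}$
through $a_i$ and $-a_j$. Certifying 1-norm minimality by faces of this polytope
is familiar from sparse recovery (see \cite{Plumbley}). Also, $\pm zz^\top$ is
the matrix $A^\top WA^\top$ that the proof in \cite{XFL} attaches to the block
$S$. The work there is to bound its entries by $1$, whereas here the bound holds
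by the choice of $z$.
\end{remark}

\begin{remark}
The same proof covers the nonsymmetric result of \cite[Theorem~7]{FL18} for
nonnegative $A$ of rank two. Choose $z$ in the row space and $w$ in the column
space as above, with their entries $1,-1$ in positions $T$ and $S$,
respectively. Columns $T$ are independent and so are rows $S$, hence $A[S,T]$ is
nonsingular. The number $|z^\top Hw|$ is the same for all generalized inverses,
and it equals $\|A[S,T]^{-1}\|_1$ at the block solution over $A[S,T]$. Now apply
\eqref{eq:tri2}.
\end{remark}

\section{ah-symmetric}\label{sec:ah}

Let $A\in\R^{m\times n}$ have rank $r$, and let the ordered set $T$ index $r$
linearly independent columns. Define $\hat A$, $\hat H$ and $X\in\R^{r\times n}$
by
\[
\hat A:=A[:,T],\qquad
\hat H:=\hat A^+=(\hat A^\top\hat A)^{-1}\hat A^\top,\qquad
A=\hat AX .
\]
Thus $\hat H\hat A=I$ and $X[:,T]=I$. The \emph{column block solution} $H_T$ of
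\cite{XFLP} has $\hat H$ in rows $T$ and zeros elsewhere. We call $T$
\emph{best} if it minimizes $\|H_T\|_1=\|\hat H\|_1$ over all such choices. The
following facts are known, in other coordinates (see \cite[\S3]{XFLP},
\cite{PFLX} and \cite[Lemma~1]{FL26}).

\begin{theorem}\label{thm:ahblock}
A matrix $H$ is an ah-symmetric generalized inverse of $A$ if and only if
\begin{equation}\label{eq:XH}
XH=\hat H .
\end{equation}
If $XU=I$, then $U\hat H$ is an ah-symmetric reflexive generalized inverse. In
particular, so is $H_T$.
\end{theorem}

\begin{proof}
Together, \ref{P1} and \ref{P3} say that $AH=\hat AXH$ is the orthogonal
projector onto the range of $A$, which is $\hat A\hat H$. Cancelling $\hat A$
gives \eqref{eq:XH}. If $XU=I$, then $H:=U\hat H$ satisfies \eqref{eq:XH}, and
$HAH=U\hat H\hat A\hat H=H$. For $H_T$, take $U:=I[:,T]$.
\end{proof}

\subsection{Rank 1}

\begin{theorem}
If $A$ has rank one and $T$ is best, then $H_T$ has minimum 1-norm among all
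ah-symmetric generalized inverses of $A$, hence among the reflexive ones.
\end{theorem}

\begin{proof}
Here $X=[x_1\ \cdots\ x_n]$. If $x_k\ne0$, then $a_k^+=\hat H/x_k$, so
$|x_k|\le1$ because $T$ is best. By \eqref{eq:tri1}, every solution $H$ of
\eqref{eq:XH} has $\|H\|_1\ge\|XH\|_1=\|H_T\|_1$.
\end{proof}

\subsection{Rank 2}

Now let $r=2$ and $T=(j_1,j_2)$. Let $h_1,h_2$ be the rows of $\hat H$; they are
nonzero, because $\hat H\hat A=I$. Let $(\alpha_k,\beta_k)^\top$ be column $k$
of $X$, so that $a_k=\alpha_ka_{j_1}+\beta_ka_{j_2}$. The condition of
\cite{XFL}, which we call (C), is that each $k\in\{1,\dots,n\}$ satisfies at
least one of
\begin{enumerate}
\item[(i)] $|\alpha_k|+|\beta_k|\le1$;
\item[(ii)] $\alpha_k\beta_k\ge0$, and $\hat H_{1j}\hat H_{2j}\le0$ for all $j$;
\item[(iii)] $\alpha_k\beta_k\le0$, and $\hat H_{1j}\hat H_{2j}\ge0$ for all $j$.
\end{enumerate}

Theorem~8 of \cite{XFL} asserts that $H_T$ is optimal whenever $T$ is best and
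(C) holds. One configuration requires care. Call $T$ \emph{split} if
$\hat H_{1j}\hat H_{2j}=0$ for all $j$; equivalently, if $a_{j_1}$ and $a_{j_2}$
have disjoint supports. Only for split $T$ can (ii) and (iii) both be used. In
that case (C) always holds, and it does not guarantee optimality. Consider
\[
A:=\begin{bmatrix}4&0&5&5\\0&4&2&-2\end{bmatrix},\qquad
H:=\begin{bmatrix}0&0\\0&1/4\\1/10&0\\1/10&0\end{bmatrix}.
\]
The column block solutions have the following norms:
\[
\begin{array}{c|cccccc}
T&(1,2)&(1,3)&(1,4)&(2,3)&(2,4)&(3,4)\\\hline
\|H_T\|_1&1/2&11/8&11/8&11/20&11/20&7/10
\end{array}
\]
So $T=(1,2)$ is best, with $\hat H=I/4$. Columns 1 and 2 satisfy (i), column 3
satisfies (ii), and column 4 satisfies (iii). Yet $AH=I$, so $H$ is an
ah-symmetric reflexive generalized inverse, and $\|H\|_1=9/20<1/2$. (The proof
in \cite{XFL} treats the two rows of $\operatorname{sign}(\hat H)$ as equal or
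opposite, which fails if a column of $\hat H$ has exactly one zero.)

The next theorem is \cite[Theorem~8]{XFL} with only this configuration removed.

\begin{theorem}\label{thm:suff}
Let $A$ have rank two, let $T$ be best, and assume \textup{(C)}. If $T$ is
split, assume also that the indices violating \textup{(i)} all satisfy
\textup{(ii)} or all satisfy \textup{(iii)}. Then $H_T$ has minimum 1-norm among
all ah-symmetric generalized inverses of $A$, hence among the reflexive ones.
\end{theorem}

\begin{proof}
We begin with the exchange inequality of \cite{XFL}:
\begin{equation}\label{eq:exchange}
\bigl||\alpha_k|-|\beta_k|\bigr|\le1\qquad\text{for all $k$.}
\end{equation}
Suppose that it fails, say $|\alpha_k|>1+|\beta_k|$ (the other case is
symmetric). Then $T':=(k,j_2)$ indexes independent columns. Let $g,g'$ be rows
$k,j_2$ of $H_{T'}$. For $H=H_{T'}$, equation \eqref{eq:XH} reads
$\alpha_kg=h_1$ and $\beta_kg+g'=h_2$. Hence $g\ne0$, and
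\[
\|H_{T'}\|_1=\|g\|_1+\|h_2-\beta_kg\|_1
\le(1+|\beta_k|)\|g\|_1+\|h_2\|_1<\|h_1\|_1+\|h_2\|_1=\|H_T\|_1 .
\]
This contradicts the choice of $T$.

Now let $H$ satisfy \eqref{eq:XH}. If every $k$ satisfies (i), then
$\|H_T\|_1=\|XH\|_1\le\|H\|_1$ by \eqref{eq:tri1}. Otherwise, the indices
violating (i) all satisfy (ii) or all satisfy (iii); this is automatic when $T$
is not split. Put $\sigma:=-1$ or $\sigma:=1$, respectively, and
$z^\top:=[1\ \ \sigma]X$. Each $|z_k|=|\alpha_k+\sigma\beta_k|$ is at most $1$,
either by (i), or by $\sigma\alpha_k\beta_k\le0$ and \eqref{eq:exchange}. As
$\sigma\hat H_{1j}\hat H_{2j}\ge0$ for all $j$, there is no cancellation in
$h_1+\sigma h_2$. So \eqref{eq:XH} and \eqref{eq:tri1} give
\[
\|H_T\|_1=\|h_1+\sigma h_2\|_1=\|z^\top H\|_1\le\|H\|_1 .\qedhere
\]
\end{proof}

\begin{remark}
The proof uses only that $T$ cannot be improved by exchanging one column. When
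every $k$ satisfies (i), it does not use even that; for reflexive $H$, this case
also follows from \cite[Theorem~24]{FL26}.
\end{remark}

For split $T$, the problem can be solved outright. This decides every instance
of \cite[Theorem~8]{XFL} that Theorem~\ref{thm:suff} leaves out.

\begin{theorem}\label{thm:split}
Let $A$ have rank two and let $T$ be split. For $i=1,2$, let $u_i$ solve
$\min\{\|u\|_1:Xu=e_i\}$. Then $H^*:=[u_1\ u_2]\hat H$ is reflexive and has
minimum 1-norm among all ah-symmetric generalized inverses of $A$. Consequently,
whether or not reflexivity is imposed, $H_T$ is a minimizer if and only if
$\|u_1\|_1=\|u_2\|_1=1$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:ahblock}, $H^*$ is an ah-symmetric reflexive generalized
inverse. Each column of $\hat H$ has the form $ce_i$, and the corresponding
column $cu_i$ of $H^*$ is a solution of $Xv=ce_i$ with least 1-norm. So $H^*$
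minimizes the 1-norm subject to \eqref{eq:XH}, column by column, and
\[
\|H^*\|_1=\|u_1\|_1\|h_1\|_1+\|u_2\|_1\|h_2\|_1 .
\]
The last claim follows, because $h_1,h_2\ne0$, and $X[:,T]=I$ implies
$\|u_i\|_1\le1$.
\end{proof}

Finally, we prove the necessity of (C), which is \cite[Theorem~9]{XFL}. If (C)
fails, then $H_T$ can be improved by changing three entries.

\begin{theorem}\label{thm:nec}
Let $A$ have rank two. If $H_T$ has minimum 1-norm among all ah-symmetric
generalized inverses of $A$, then \textup{(C)} holds.
\end{theorem}

\begin{proof}
Suppose that $k$ violates (i), (ii) and (iii). Then $|\alpha_k|+|\beta_k|>1$, so
$k\notin T$. Moreover, some column $(p,q)^\top$ of $\hat H$ has $pq\ne0$ and
$\alpha_k\beta_kpq\ge0$: use the failure of (ii) if $\alpha_k\beta_k\ge0$, and
the failure of (iii) otherwise. We can therefore choose a small $t\ne0$ with
\[
0\le t\alpha_k/p\le1,\qquad 0\le t\beta_k/q\le1 .
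\]
In the corresponding column of $H_T$, replace the entries $p,\,q,\,0$ in rows
$j_1,j_2,k$ by $p-t\alpha_k,\ q-t\beta_k,\ t$. This preserves \eqref{eq:XH} and
lowers the 1-norm by $|t|(|\alpha_k|+|\beta_k|-1)>0$, a contradiction.
\end{proof}

\section{Conclusion and open questions}

Both rank-two arguments rest on a quantity that is constant on the feasible set:
$z^\top Hz$ in the symmetric case, and $XH$ in the ah-symmetric case. The
triangle inequality turns it into a lower bound that a block solution attains.
Theorems~\ref{thm:suff}--\ref{thm:nec} together decide, for every rank-two
matrix, whether a best column block solution is a 1-norm minimizing ah-symmetric
generalized inverse.

We leave two questions. The perturbation in the proof of Theorem~\ref{thm:nec}
need not preserve reflexivity. Is there an equally simple condition for $H_T$ to
be optimal among the reflexive ah-symmetric generalized inverses alone? Also,
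the proof of Theorem~\ref{thm:sym2} uses the checkerboard signs of the inverse
of a nonnegative $2\times2$ matrix. For which natural classes of higher-rank
matrices does a single vector still select and certify an optimal block?

\end{document}
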